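# Likelihood ranking of many weak features when the noise is heavy-tailed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features are often ranked by fitting a logit model to each one and ordering the maximised likelihoods. Hall, Jin and Miller stated a uniform quadratic expansion of these likelihoods, with remainder of order $\lambda^3$, where $\lambda^2\asymp n^{-1}\log(np)$. They required the dimension $p$ to be polynomial in the sample size $n$, and the number of finite moments to grow with the degree of the polynomial. We obtain an expansion that holds whenever $\log p=o(n)$, for every noise distribution with finite variance. It includes a correction for the few largest observations of each feature. Its remainder is $O(\lambda^3)$ under $8/3$ moments and $O(\lambda^4)$ under four, throughout this range of dimensions. We deduce a necessary and sufficient tail condition for the uncorrected expansion. For $p\asymp n^{B_1}$ the critical number of moments is $4(B_1+1)$, which improves the earlier theorem when $B_1<1$ and corrects it when $B_1>1$. We also find exact asymptotics for the expected number of misrankings when the noise has regularly varying tails.

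*Keywords:* feature selection; heavy tails; logit model; maximum likelihood; misranking; moment conditions; ranking.

## 1. Introduction

### 1.1. Motivation and summary

In this paper we study the scores that marginal logistic regression assigns to a very large number of weakly informative features. The order of the features depends on small differences between their scores. To understand that order one needs an approximation that is accurate for all features at once.

The main theorem of Hall, Jin and Miller [7] is an approximation of this kind. It represents each score as a common term, minus a multiple of a squared $z$-statistic, plus a remainder that is uniformly of order $\lambda^3$, where $\lambda=(n^{-1}\log n)^{1/2}$. Its assumptions are that $p=O(n^{B_1})$ and that the noise has more than $2\max(B_1+3,2B_1)$ finite moments. Thus more than six moments are always required, and no fixed number covers all polynomial dimensions.

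We remove the link between moments and dimension. Theorem 1 gives an expansion for $\log p=o(n)$, with $\lambda^2=n^{-1}\log(np)$, under finite variance and arbitrary dependence among features. With four moments its remainder is $O(\lambda^4)$, and its failure probability can be made smaller than any given negative power of $np$. The expansion contains a nonnegative term, absent from [7], that accounts for at most $\log(np)$ large observations of each feature.

Theorem 2 shows that such a term is needed, and determines when it can be dropped. Under mild regularity conditions, the purely quadratic expansion is valid for all admissible signals and dependence structures if and only if, for some constant $C$,
$$
np\,P\big[|Z|>C\max\{(n\log p)^{1/4},\log p\}\big]=O(1),
$$
where $Z$ has the noise distribution. Theorem 3 gives the leading part of the score in closed form. Theorem 4 applies the expansion to the expected number of misrankings. Proofs are in Section 4.

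### 1.2. Example

Let $p=n^2$, and let the noise variables be independent with Student's $t$ distribution on 11 degrees of freedom. The conditions of [7] hold, with $B_1=2$ and $10.5$ moments. However, the largest of the $np$ noise variables is of size $n^{3/11}$. It changes the sample variance of its feature by about $n^{-5/11}$, which is of larger order than $\lambda$. This suggests that a quadratic approximation based on the population variance cannot have relative accuracy $\lambda$.

Corollary 1 confirms that the quadratic expansion fails in this example, however its common term is chosen. By contrast, Theorem 1 has remainder $O(\lambda^4)$ for the same noise distribution, even if $p$ is as large as $\exp(n^{0.99})$.

### 1.3. Comments on the literature

The closest earlier result is Theorem 1 of [7], discussed in Section 2.3. Fan and Lv [4] and Fan and Song [5] developed marginal screening in exponentially high dimensions. The results of [5] cover generalised linear models and strong signals, which we do not treat. In the logistic case, with covariate tails of order $\exp(-cx^\gamma)$, they give uniform consistency at rate $n^{-\kappa}$ when $\log p=o(n^{(1-2\kappa)\gamma/(\gamma+2)})$. They do not give a higher-order expansion of the scores.

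Finite-sample quadratic approximations have been developed by Bach [1], Spokoiny [11] and Kuchibhotla [9], the last with marginal screening as an application. These rely on the likelihood being nearly quadratic near the target. For instance, Corollary 3.1 of [9] requires, for the logit model, that the largest covariate times the estimation error be small. In our setting that product can diverge. Chardon, Pathak and Zhivotovskiy [2] dispense with all conditions on the design. They determine worst-case quantiles of the logistic likelihood ratio up to constant factors, whereas ranking calls for an approximation to its realised value.

Several of our tools are borrowed. Localisation by convexity follows Hjort and Pollard [8], and the separation of deterministic from probabilistic estimates is in the spirit of [9]. Truncation at a fourth-root level is familiar in robust estimation; see Zhu and Zhou [12]. There it alters the estimator, whereas here it enters only the analysis. Exponential bounds for truncated sums, and the splitting of a tail probability into a normal part and a single-jump part, are surveyed by Nagaev [10]. Croux, Flandre and Haesbroeck [3] showed that outliers drive the logistic slope estimate to zero rather than to infinity. Theorem 3 is a quantitative counterpart of their observation.

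## 2. Methodology

### 2.1. Data and model

We use the model of [7]. For $1\le i\le n$ we observe a label $I_i\in\{0,1\}$ and features
$$
X_{ij}=\mu_jI_i+Z_{ij},\qquad 1\le j\le p. \tag{2.1}
$$
The $n$ labels and the $n$ vectors $(Z_{i1},\dots,Z_{ip})$ are mutually independent, and $P(I_i=1)=\pi\in(0,1)$. Each $Z_{ij}$ is distributed as $Z$, where $EZ=0$ and $0<\sigma^2=EZ^2<\infty$. Unless we say otherwise, the components of a noise vector may be dependent in any way. The value of $\pi$ and the law of $Z$ are fixed, while $p$ and the $\mu_j$ may depend on $n$.

Let $L=L_n$ be a positive sequence, put $\lambda=(L/n)^{1/2}$, and assume that
$$
\log(np)=O(L),\qquad L=o(n),\qquad 0\le\mu_j\le\mathrm{const.}\,\lambda\quad(1\le j\le p). \tag{2.2}
$$
The setting of [7] is $L=\log n$. Whenever $\log p=o(n)$ and $\max_j\mu_j\to0$, one can take $L=\log(np)+n\max_j\mu_j^2$. A negative mean is handled by changing the sign of the feature.

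### 2.2. Criterion for ranking components

Features are ranked in increasing order of $\hat\ell_j=\inf_{\alpha,\beta}\ell_j(\alpha,\beta)$, where
$$
\ell_j(\alpha,\beta)=\frac1n\sum_{i=1}^n\big[\log\{1+\exp(\alpha+\beta X_{ij})\}-I_i(\alpha+\beta X_{ij})\big].
$$
Put $\hat\pi=n^{-1}\sum_iI_i$, $v=\pi(1-\pi)$, $\hat v=\hat\pi(1-\hat\pi)$ and $\alpha_0=\log\{\pi/(1-\pi)\}$. The score of the model with intercept only is
$$
R=-\hat\pi\log\hat\pi-(1-\hat\pi)\log(1-\hat\pi).
$$
Define also
$$
d_j=\frac1{n\hat v}\sum_i(I_i-\hat\pi)X_{ij},\qquad S_j=\frac1{nv}\sum_i(I_i-\pi)Z_{ij}.
$$
Thus $d_j$ is the difference between the two class means. On the exponentially unlikely event $\hat v=0$, undefined quantities may be given arbitrary values.

### 2.3. Discussion of the quadratic expansion

Define $\Theta_j$ by
$$
\hat\ell_j=R-\frac{v}{2\sigma^2}(S_j+\mu_j)^2+\Theta_j\lambda^3. \tag{2.3}
$$
Suppose that $L=\log n$, $p=O(n^{B_1})$ and $E|Z|^{B_2}<\infty$, with $B_2>2\max(B_1+3,2B_1)$. Theorem 1 of [7] asserts that, for some $B$ and any $\varepsilon>0$,
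$$
\sum_{j=1}^pP(|\Theta_j|>B)=O(n^{-B_4}),\qquad B_4=\tfrac14\{B_2-2\max(B_1+3,2B_1)\}-\varepsilon. \tag{2.4}
$$

In writing (2.3) we have amended the printed statement in two places. First, [7] has $\pi(3-2\pi)$ in place of $v$. Theorem 2 shows that $v$ is correct, in agreement with Wilks' theorem. Secondly, $S_j$ is written there with $X_{ij}$ in place of $Z_{ij}$, but is said to have mean zero, so we use the centred version.

The minimisation in [7] is restricted to a ball of radius $n^{-c}$ about $(\alpha_0,0)$, where $0<c<1/2$. On the events used in our upper and lower bounds, the global minimiser is within $O(\lambda)$ of that point. Hence, when $L=\log n$, our results apply to either definition.

## 3. Properties of feature ranking

### 3.1. Main result

We separate the large observations from the rest at a level $\tau=\tau_n$ satisfying
$$
\tau\to\infty,\qquad \lambda\tau\to0,\qquad P(|Z|>\tau/2)=o(\lambda^2). \tag{3.1}
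$$
Let $\mathcal O_j=\{i:|X_{ij}|>\tau\}$, let $N_j$ be the size of this set, and put $m_{kj}=n^{-1}\sum_{i\notin\mathcal O_j}X_{ij}^k$. With
$$
g(u)=\log(1-\hat\pi+\hat\pi e^u)-\hat\pi u,
$$
define
$$
\Delta_j=\min_\beta\Big\{\frac{\hat v\sigma^2}2\Big(\beta-\frac{d_j}{\sigma^2}\Big)^2+\frac1n\sum_{i\in\mathcal O_j}g(\beta X_{ij})\Big\}. \tag{3.2}
$$
The function $g$ is convex and nonnegative, so $\Delta_j\ge0$ and the minimiser $\tilde\beta_j$ is unique. If $N_j=0$ then $\Delta_j=0$ and $\tilde\beta_j=d_j/\sigma^2$. Finally, put
$$
\Gamma_j=\tfrac12\hat v(m_{2j}-\sigma^2)\tilde\beta_j^2+\tfrac16\hat v(1-2\hat\pi)m_{3j}\tilde\beta_j^3,
$$
$$
\eta=\lambda\{E\min(Z^4,\tau^4)\}^{1/2}+\lambda^2\tau^2+E(Z^2;|Z|>\tau/2).
$$

**Theorem 1.** *Assume (2.1) and (2.2). A sequence $\tau$ satisfying (3.1) exists, and for any such sequence $\eta\to0$. Define $\Omega_j$ by*
$$
\hat\ell_j=R-\frac{\hat v}{2\sigma^2}d_j^2+\Delta_j+\Gamma_j+\Omega_j. \tag{3.3}
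$$
*Let $\mathcal E_j(B)$ be the event that $\ell_j$ has a unique minimiser, that this lies within $B\lambda$ of $(\alpha_0,0)$, and that*
$$
N_j\le L,\qquad|\Gamma_j|\le B\lambda^2\eta,\qquad|\Omega_j|\le B\lambda^2\eta^2 .
$$
*For each $K>0$ there is a constant $B$ such that, for all large $n$,*
$$
\sum_{j=1}^p\big[1-P\{\mathcal E_j(B)\}\big]\le e^{-KL}. \tag{3.4}
$$
*If $E|Z|^q<\infty$, where $2<q\le4$, then one may take $\tau=\lambda^{-2/q}$, and in that case $\eta=O(\lambda^{2-4/q})$.*

The resulting orders of magnitude, uniform in $j$, are as follows.

| Finite moment of $Z$ | $\Gamma_j$ | $\Omega_j$ |
|---|---|---|
| $2$ | $o(\lambda^2)$ | $o(\lambda^2)$ |
| $8/3$ | $O(\lambda^{5/2})$ | $O(\lambda^3)$ |
| $4$ | $O(\lambda^3)$ | $O(\lambda^4)$ |

None of these moment conditions involves $p$. The restriction $L=o(n)$ says only that $\lambda\to0$. With four moments, $\Gamma_j$ identifies the term of order $\lambda^3$ explicitly.

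So few moments suffice because one observation can raise the log-likelihood, relative to the intercept-only model, by at most a constant. The large observations therefore cannot pull the minimiser far from $(\alpha_0,0)$, and the proof needs to control only their number.

### 3.2. When the quadratic term suffices

To obtain a condition that is both necessary and sufficient, we ask that the dimension grow regularly:
$$
L\asymp\log p;\quad\text{for large }n,\ p_n\text{ and }L_n\text{ are nondecreasing and }L_n/n\text{ is nonincreasing.} \tag{3.5}
$$
Put $b_n=\max\{(nL)^{1/4},L\}$ and $w_j=\mu_j+n^{-1/2}$. The tail condition is
$$
np\,P(|Z|>C_0b_n)=O(1)\quad\text{for some }C_0\ge1. \tag{3.6}
$$

**Theorem 2.** *Assume (2.1), (2.2), (3.5) and $EZ^4<\infty$, and define $\Theta_j$ by (2.3).*

*(a) If (3.6) holds then $\max_j|\Theta_j|=O_p(1)$. Moreover, for each $K>0$ there is a constant $B$ such that, for all large $n$ and all $j$,*
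$$
P(|\Theta_j|>B)\le nP(|Z|>C_0b_n)+e^{-KL}. \tag{3.7}
$$

*(b) Whether or not (3.6) holds, for each $B>0$ there are $c_1,C_1>0$ such that, for all large $n$ and all $j$,*
$$
P(\Theta_j>B)\ge c_1nP(|Z|>C_1b_n\lambda/w_j). \tag{3.8}
$$
*If the noise components are independent, then also*
$$
P\Big(\max_j\Theta_j-\min_j\Theta_j\le B\Big)\le\exp\Big\{-c_1n\sum_jP(|Z|>C_1b_n\lambda/w_j)\Big\}+o(1). \tag{3.9}
$$

*(c) Suppose that the noise components are independent and that, for some $\varepsilon>0$, at least $\varepsilon p$ of the means exceed $\varepsilon\lambda$. Then $\max_j|\Theta_j|=O_p(1)$ if and only if (3.6) holds. If (3.6) fails, the expansion cannot be restored by replacing $R$ with another random variable that does not depend on $j$.*

For polynomial dimensions this gives the sharp form of (2.4).

**Corollary 1.** *Assume (2.1) and (2.2) with $L=\log n$, and let $B_1>0$.*

*(a) If $p=O(n^{B_1})$ and $E|Z|^{B_2}<\infty$, where $B_2\ge4(B_1+1)$, then for some $B$,*
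$$
\sum_jP(|\Theta_j|>B)=o\big(n^{B_1+1-B_2/4}\big).
$$

*(b) Let $p=\lceil n^{B_1}\rceil$ and $P(|Z|>x)\asymp x^{-r}$ as $x\to\infty$, where $r>4$. For every $B>0$ there is $c>0$ such that, for all large $n$,*
$$
\sum_jP(|\Theta_j|>B)\ge c\,n^{B_1+1-r/4}(\log n)^{-3r/4}.
$$
*If in addition $r<4(B_1+1)$ and the noise components are independent, then $\max_j\Theta_j-\min_j\Theta_j\to\infty$ in probability.*

The distribution in (b) has all moments of order less than $r$. Hence neither the threshold $4(B_1+1)$ nor the exponent in (a) can be improved. For $B_1<1$, part (a) uses fewer moments than (2.4) and gives a smaller bound. For $B_1>1$ we have $2\max(B_1+3,2B_1)<4(B_1+1)$, so the moment condition in [7] is insufficient. This is so even when every $\mu_j$ is zero.

In exponential dimensions the condition changes abruptly at exponential tails.

**Corollary 2.** *Assume (2.2) and (3.5), and let $-\log P(|Z|>x)\asymp x^\gamma$ as $x\to\infty$. If $0<\gamma<1$, then (3.6) holds if and only if $\log p=O(n^{\gamma/(4-\gamma)})$. If $\gamma\ge1$, it holds throughout the range $\log p=o(n)$.*

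Thus the critical exponent for $\log p$ tends to $1/3$ as $\gamma\uparrow1$, and jumps to $1$ at $\gamma=1$.

### 3.3. Effects of large observations

To first order, the minimisation in (3.2) can be done explicitly. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and put
$$
d_j^*=\frac1{n\hat v}\sum_{i\notin\mathcal O_j}(I_i-\hat\pi)X_{ij},\qquad U_j^\pm=\frac1{n\hat v}\sum_{i\in\mathcal O_j}\{(2I_i-1)X_{ij}\}_\pm .
$$

**Theorem 3.** *Assume (2.1), (2.2) and (3.1). Then*
$$
\max_j\Big|\hat\ell_j-R+\frac{\hat v}{2\sigma^2}\big\{\max(d_j^*-U_j^-,\,-d_j^*-U_j^+,\,0)\big\}^2\Big|=o_p(\lambda^2). \tag{3.10}
$$
*Furthermore,*
$$
\max_{j:\,\mu_j=0}(R-\hat\ell_j)\le n^{-1}\log p+o_p(\lambda^2). \tag{3.11}
$$

Likelihood ranking therefore acts like soft thresholding of the trimmed contrast $d_j^*$. A large observation that supports the sign of $d_j^*$ has no first-order effect, however large it is. One that opposes the sign shrinks the contrast towards zero. By (3.11), null features obey the usual Gaussian bound under finite variance alone. To first order, heavy tails damage the ranking only by demoting influential features.

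### 3.4. Expected number of misrankings

Suppose that $p_1$ of the means equal $\mu=c_0(n^{-1}\log n)^{1/2}$, where $c_0>0$ and $1\le p_1<p$, and that the others vanish. Following [7], put
$$
\nu_{\mathrm{misrank}}=\sum_{j_1:\,\mu_{j_1}>0}\ \sum_{j_2:\,\mu_{j_2}=0}P(\hat\ell_{j_2}<\hat\ell_{j_1}).
$$
Assume that, as $x\to\infty$,
$$
P(|Z|>x)\text{ is regularly varying with index }-r<-2,\qquad \frac{P(Z>x)}{P(|Z|>x)}\to\omega\in[0,1]. \tag{3.12}
$$
Let $\Phi$ be the standard normal distribution function, and define
$$
D(s,\theta)=s\log\frac s\theta+(1-s)\log\frac{1-s}{1-\theta},\qquad k(\theta)=2r\int_0^1\Phi\big[-\{2D(s,\theta)\}^{1/2}\big]s^{r-1}\,ds,
$$
$$
Q=(1-\pi)\,\omega\,k(\pi)+\pi(1-\omega)\,k(1-\pi).
$$

**Theorem 4.** *Assume (2.1) and (3.12), with the means as above and pairwise independent noise components. Then, with no restriction on the growth of $p$,*
$$
\nu_{\mathrm{misrank}}=\{1+o(1)\}\,p_1(p-p_1)\Big[2\Phi\Big\{-\mu\Big(\frac{nv}{2\sigma^2}\Big)^{1/2}\Big\}+Q\,nP(|Z|>nv\mu)\Big]. \tag{3.13}
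$$

The normal term corresponds to Theorem 4 of [7], once the variances there are divided, rather than multiplied, by $\pi(1-\pi)$. That theorem allows dependent components. On the other hand it assumes a Cramér continuity condition and a number of moments that grows with $p$, and it has an additive $o(1)$ error.

The two terms in square brackets are of sizes $n^{-vc_0^2/(4\sigma^2)+o(1)}$ and $n^{1-r/2+o(1)}$. Hence increasing $c_0^2$ beyond $2\sigma^2(r-2)/v$ no longer improves the polynomial rate at which the misranking probability decreases.

## 4. Technical arguments

### 4.1. Preliminaries

Inequalities are asserted for large $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $j$ or the data. When treating one feature we drop the index $j$, write $x_i=X_{ij}$, and put $\langle f\rangle=n^{-1}\sum_{i\notin\mathcal O}f_i$. We consider only labels for which $\hat\pi$ lies in a fixed compact subset of $(0,1)$.

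With $s(u)=\hat\pi e^u/(1-\hat\pi+\hat\pi e^u)$ we have $g'=s-\hat\pi$ and $g''=s(1-s)$. Hence
$$
g(0)=g'(0)=0,\qquad g''(0)=\hat v,\qquad g'''(0)=\hat v(1-2\hat\pi),
$$
and the first four derivatives of $g$ are bounded by 1 in absolute value. Put $\psi(u)=\min(u^2,|u|)$. Using convexity for $|u|>1$, we obtain
$$
g''\ge c\ \text{ on }[-1,1],\qquad c\psi\le g\le\psi\ \text{ on }\mathbb R. \tag{4.1}
$$
Note that $t\psi(u)\le\psi(tu)\le t^2\psi(u)$ for $t\ge1$.

Let $h_i(u)=(I_i-\hat\pi)u-g(u)$. Since $u_+-C\le\log(1-\hat\pi+\hat\pi e^u)\le u_+$,
$$
0\le h_i(u)+\{(2I_i-1)u\}_-\le C,\qquad\text{and in particular}\quad h_i\le C. \tag{4.2}
$$
Direct substitution gives
$$
\Lambda(a,\beta):=R-\ell\Big(\log\frac{\hat\pi}{1-\hat\pi}+a,\ \beta\Big)=\frac1n\sum_ih_i(a+\beta x_i).
$$
We compare this concave function with
$$
\begin{aligned}
F(\beta)&=\hat vd\beta-\tfrac12\hat v\sigma^2\beta^2-\frac1n\sum_{i\in\mathcal O}g(\beta x_i)\\
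&=\hat vd^*\beta-\tfrac12\hat v\sigma^2\beta^2+\frac1n\sum_{i\in\mathcal O}h_i(\beta x_i).
\end{aligned} \tag{4.3}
$$
By (3.2), $\max F=F(\tilde\beta)=\hat vd^2/(2\sigma^2)-\Delta$.

### 4.2. Proof of Theorem 1

We first check the claims about $\tau$ and $\eta$. Put $\delta_n=E(Z^2;|Z|>\lambda^{-1/2}/2)$, which tends to zero, and let $\tau=\max(\lambda^{-1/2},\lambda^{-1}\delta_n^{1/4})$. Then $\lambda\tau\to0$ and
$$
P(|Z|>\tau/2)\le4\delta_n/\tau^2\le4\lambda^2\delta_n^{1/2},
$$
so (3.1) holds.

For any $\tau$ satisfying (3.1), write $\kappa^2=E\min(Z^4,\tau^4)$. Since $c\le\kappa\le\sigma\tau$, we have $\eta\ge c\lambda$ and $\eta\to0$. If $E|Z|^q<\infty$ and $\tau=\lambda^{-2/q}$, then $P(|Z|>\tau/2)=o(\tau^{-q})=o(\lambda^2)$, so (3.1) holds, and
$$
\eta\le C(\lambda\tau^{2-q/2}+\lambda^2\tau^2+\tau^{2-q})=3C\lambda^{2-4/q}.
$$

For $A\ge1$, call the data for a feature *$A$-regular* if $|\hat\pi-\pi|\le A\lambda$ and
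$$
N\le L,\qquad|m_1|+|\langle Ix\rangle|\le A\lambda,\qquad|m_2-\sigma^2|\le A\eta,\qquad\lambda^2m_4\le A\eta^2. \tag{4.4}
$$
These conditions do not restrict the values of the observations in $\mathcal O$.

**Lemma 1.** *For each $A$ there is $B$ such that, for all large $n$, every $A$-regular data set belongs to $\mathcal E(B)$.*

*Proof. Step 1: localisation.* Fix $T>0$ and let $a^2+\beta^2=T^2\lambda^2$. Since $\lambda\tau\to0$, for large $n$ we have $|a+\beta x_i|\le1$ for all $i\notin\mathcal O$. By (4.1) and (4.4),
$$
\langle g(a+\beta x)\rangle\ge c\{a^2(1-N/n)+2a\beta m_1+\beta^2m_2\}\ge cT^2\lambda^2 .
$$
Also $|\langle I-\hat\pi\rangle|\le N/n\le\lambda^2$ and $|\langle(I-\hat\pi)x\rangle|\le A\lambda$. By (4.2), the indices in $\mathcal O$ contribute at most $C\lambda^2$ to $\Lambda$. Therefore
$$
\Lambda(a,\beta)\le(C+CT-cT^2)\lambda^2,
$$
with $c$ and $C$ independent of $T$. Choose $T$ so that the right-hand side is negative. As $\Lambda$ is concave and $\Lambda(0,0)=0$, its global maximum is attained inside the circle. By (4.4) the $x_i$ are not all equal, so $\Lambda$ is strictly concave and the maximiser is unique. Together with $|\hat\pi-\pi|\le A\lambda$, this proves the assertion about the minimiser of $\ell$.

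Similarly, the second form in (4.3) gives $F(\beta)\le A\lambda|\beta|-c\beta^2+C\lambda^2$, while $F(0)=0$. After enlarging $T$ we thus have $|\tilde\beta|\le T\lambda$.

*Step 2: removal of the intercept.* Let $|a|,|\beta|\le T\lambda$. Since $|g'(u)-\hat vu|\le u^2$ and $|g'|\le1$,
$$
|\partial_a\Lambda(0,\beta)|=\Big|\frac1n\sum_ig'(\beta x_i)\Big|\le|\beta m_1|+\beta^2m_2+N/n\le C\lambda^2 .
$$
By (4.1), $\partial_a^2\Lambda\le-c$ on this square. Hence $\Lambda(a,\beta)-\Lambda(0,\beta)\le C\lambda^2|a|-ca^2\le C\lambda^4$, and so
$$
0\le R-\hat\ell-\max_{|\beta|\le T\lambda}\Lambda(0,\beta)\le C\lambda^4\le C\lambda^2\eta^2. \tag{4.5}
$$

*Step 3: expansion in the slope.* Put
$$
\Gamma(\beta)=\tfrac12\hat v(m_2-\sigma^2)\beta^2+\tfrac16\hat v(1-2\hat\pi)m_3\beta^3 .
$$
Taylor expansion of $g(\beta x_i)$ for $i\notin\mathcal O$ gives, when $|\beta|\le T\lambda$,
$$
|\Lambda(0,\beta)-F(\beta)+\Gamma(\beta)|\le\beta^4m_4\le C\lambda^2\eta^2. \tag{4.6}
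$$
By the Cauchy–Schwarz inequality, $\lambda|m_3|\le(m_2\lambda^2m_4)^{1/2}\le C\eta$. Thus $|\Gamma(\beta)|\le C\lambda^2\eta$ and $|\Gamma'(\beta)|\le C\lambda\eta$ on the same interval. Since $F''\le-\hat v\sigma^2$ and $F'(\tilde\beta)=0$,
$$
0\le\max_{|\beta|\le T\lambda}\{F(\beta)-\Gamma(\beta)\}-\{F(\tilde\beta)-\Gamma(\tilde\beta)\}\le\max_{t}(C\lambda\eta|t|-ct^2)\le C\lambda^2\eta^2 .
$$
Combining this with (4.5) and (4.6) proves the lemma. ∎

**Lemma 2.** *Let $K,\varepsilon>0$. There is $A$ such that, for all large $n$ and all values of the labels, the following event has conditional probability at least $1-e^{-KL}$: $N\le\varepsilon L$, and (4.4) holds for the data and for every data set obtained by replacing one $x_i$ with an arbitrary real number.*

*Proof.* Condition on the labels. We may take $\varepsilon\le1/2$ and $\mu\le\tau/2$. Then
$$
|x_i|>\tau\quad\text{implies}\quad|Z_i|>\tau/2\ \text{ and }\ |x_i|\le2|Z_i|. \tag{4.7}
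$$
By (3.1), $EN=o(L)$. Hence, for any fixed $K'$, Chernoff's bound gives
$$
P(N>\varepsilon L)\le\{e\,EN/(\varepsilon L)\}^{\varepsilon L}\le e^{-K'L}.
$$

Put $y_i=x_i1(|x_i|\le\tau)$. By (4.7) and the Cauchy–Schwarz inequality,
$$
|Ey_i-\mu I_i|\le2\sigma P(|Z|>\tau/2)^{1/2},\qquad|Ey_i^2-\sigma^2|\le\mu^2+4E(Z^2;|Z|>\tau/2). \tag{4.8}
$$
So $Ey_i=O(\lambda)$ and $Ey_i^2=\sigma^2+O(\eta)$. Also $Ey_i^4\le C\kappa^2$, because $|y_i|\le\min(|Z_i|,\tau)+\mu$.

Consider an average of $n$ independent variables that are bounded by $M$ and have second moments at most $s^2$. By Bernstein's inequality, it is within $C(\lambda s+\lambda^2M)$ of its mean, outside an event of probability $2e^{-K'L}$; here $C$ depends on $K'$. Apply this to $y_i$, $I_iy_i$, $y_i^2$ and $y_i^4$, using $Ey_i^8\le C\tau^4\kappa^2$. We obtain
$$
|m_1|+|\langle Ix\rangle|\le C(\lambda+\lambda^2\tau),\qquad|m_2-\sigma^2|\le C(\eta+\lambda\kappa+\lambda^2\tau^2),
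$$
$$
\lambda^2m_4\le C\lambda^2(\kappa^2+\lambda\tau^2\kappa+\lambda^2\tau^4)\le C(\lambda\kappa+\lambda^2\tau^2)^2.
$$
These bounds imply (4.4). Take $K'=K+1$.

Replacing one $x_i$ changes $N$ by at most 1, $m_k$ by at most $2\tau^k/n$, and $\langle Ix\rangle$ by at most $2\tau/n$. Since $1/n\le\lambda^2$, we have $\tau/n\le\lambda$, $\tau^2/n\le\eta$ and $\lambda^2\tau^4/n\le\eta^2$. So (4.4) persists after $A$ is enlarged. ∎

By Hoeffding's inequality, $P(|\hat\pi-\pi|>A\lambda)\le2e^{-2A^2L}$. Since $p\le e^{CL}$, Lemmas 1 and 2, applied with a sufficiently large $K$, give (3.4). ∎

### 4.3. Proof of Theorem 2

Take $\tau=\lambda^{-1/2}$, so that $\eta=O(\lambda)$. The definition of $b_n$ gives
$$
\min(\lambda b_n^2,b_n)=L,\qquad\text{equivalently}\qquad\psi(\lambda b_n)=n\lambda^3. \tag{4.9}
$$

*Step 1: comparison of $\Theta$ with $\Delta$.* Suppose that the data are $A$-regular, and put $J=n^{-1}\sum_{i\in\mathcal O}|x_i|$ and $\bar Z=n^{-1}\sum_iZ_i$. By (4.4), $|S|+|\bar Z|\le C(\lambda+J)$. The identity
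$$
\hat vd=\hat v\mu+vS-(\hat\pi-\pi)\bar Z
$$
then shows that $|d|\le C(\lambda+J)$ and $|d-S-\mu|\le C\lambda(\lambda+J)$. Hence $|\hat vd^2-v(S+\mu)^2|\le C\lambda(\lambda+J)^2$, and Lemma 1 gives
$$
|\Theta\lambda^3-\Delta|\le C\lambda(\lambda+J)^2. \tag{4.10}
$$

Let
$$
V=\sum_i\min(\lambda Z_i^2,|Z_i|)\,1(|Z_i|>\tau/2),
$$
and suppose also that $V\le C'L$. Since $\lambda|z|\le\min(\lambda z^2,|z|)$ for $|z|\ge1$, (4.7) gives $J\le2V/(n\lambda)\le2C'\lambda$. Thus $|d|\le C\lambda$. Taking $\beta=d/\sigma^2$ in (3.2) and using (4.1) and (4.7), we find that $\Delta\le C\lambda V/n\le C\lambda^3$. By (4.10),
$$
A\text{-regularity and }V\le C'L\text{ together imply }|\Theta|\le B, \tag{4.11}
$$
where $B$ depends on $A$ and $C'$.

*Step 2: proof of (a).* We claim that, for some $\varepsilon>0$ and $C_2<\infty$, and all large $n$,
$$
E\big[Z^4\exp\{\varepsilon\min(\lambda_nZ^2,|Z|)\};\ |Z|\le C_0b_n\big]\le C_2. \tag{4.12}
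$$
Choose a power of two, $m_0$, and $c_2>0$, such that for $m\ge m_0$ the monotonicity in (3.5) holds, $L_m\ge\max(1,c_2\log m)$ and $\log p_m\ge c_2L_m$. The range $|Z|\le C_0b_{m_0}$ contributes a bounded amount to (4.12).

Now let $m$ be a power of two with $m_0\le m<n$, and put $m'=\min(2m,n)$. Then $\lambda_n\le\lambda_{m'}$, $L_{m'}\le2L_m$ and $b_{m'}\le2b_m$. On the range $C_0b_m<|Z|\le C_0b_{m'}$ we have, by (4.9),
$$
\min(\lambda_nZ^2,|Z|)\le C_0^2L_{m'}\le2C_0^2L_m,\qquad Z^4\le CmL_m^4 .
$$
By (3.6) this range has probability at most $C/(mp_m)$. With $\varepsilon=c_2/(4C_0^2)$, its contribution is at most $CL_m^4e^{-c_2L_m/2}\le Cm^{-c}$. Summing over powers of two proves (4.12).

Put $Y_i=\min(\lambda Z_i^2,|Z_i|)\,1(\tau/2<|Z_i|\le C_0b_n)$. Since $1(|Z|>\tau/2)\le16\lambda^2Z^4$, (4.12) gives $Ee^{\varepsilon Y_i}\le1+16C_2\lambda^2$. Therefore
$$
P(V>C'L)\le nP(|Z|>C_0b_n)+\exp\{-(\varepsilon C'-16C_2)L\}.
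$$
Taking $C'$ large and using (4.11), Lemma 2 and Hoeffding's inequality, we obtain (3.7).

For an integer $k\ge1$, (3.5) gives $b_{kn}\le kb_n$ and $p_{kn}\ge p_n$. By (3.6),
$$
np_nP(|Z|>kC_0b_n)\le np_nP(|Z|>C_0b_{kn})\le C/k,
$$
with $C$ independent of $k$. Apply (3.7) with $kC_0$ in place of $C_0$ and with $K$ large, and sum over $j$. This yields a constant $B$ for which $\limsup_nP(\max_j|\Theta_j|>B)\le C/k$. As $k$ is arbitrary, $\max_j|\Theta_j|=O_p(1)$.

*Step 3: proof of (b).* Condition on labels satisfying $|\hat\pi-\pi|\le\lambda$; such labels have probability tending to 1. Take $A$ from Lemma 2 with $K=\varepsilon=1$. Put $t=C_1b_n\lambda/w$, where $C_1\ge1$ will be chosen below. Since $w\le C\lambda$, we have $t\ge c(nL)^{1/4}\ge2\tau$.

Let $G_i$ be the event that all of the following hold:

1. $|Z_k|\le t$ for all $k\ne i$;
2. the data are $A$-regular whatever value is given to $x_i$;
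3. $n^{-1}\sum_{k\ne i}|x_k|1(|x_k|>\tau)\le\lambda$;
4. $(n\hat v)^{-1}\sum_{k\ne i}(I_k-\hat\pi)Z_k\ge n^{-1/2}$.

This event is independent of $Z_i$. Condition 1 fails with probability at most $nEZ^4/t^4=O(1/L)$. Condition 2 fails with probability at most $e^{-L}$. The average in condition 3 has mean $O(\tau^{-3})=o(\lambda)$, so that condition fails with probability $o(1)$. By the Berry–Esseen theorem, the probability of condition 4 tends to $\Phi(-v^{1/2}/\sigma)$, uniformly in $i$ and the labels. Thus $P(G_i)\ge c$.

The events $E_i=G_i\cap\{(2I_i-1)Z_i>t\}$ are disjoint, by condition 1. Hence
$$
P\Big(\bigcup_iE_i\Big)\ge cn\{\hat\pi P(Z>t)+(1-\hat\pi)P(Z<-t)\}\ge cnP(|Z|>t). \tag{4.13}
$$

We show that $\Theta>B$ on $E_i$. Put $z=|Z_i|$ and $y=w+z/n$. Then $i\in\mathcal O$, $z/2\le|x_i|\le2z$ and $J\le\lambda+2z/n$. Since $|I_i-\hat\pi|\ge\hat v$, condition 4 gives $d\ge y$.

If $\beta\le d/(2\sigma^2)$, the first term in (3.2) is at least $cy^2\ge cyz/n\ge c\psi(yz)/n$. If $\beta>d/(2\sigma^2)$, the second term is at least $c\psi(yz)/n$, by (4.1). So $\Delta\ge c\psi(yz)/n$, and (4.10) gives
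$$
\Theta\lambda^3\ge c\psi(yz)/n-C\lambda^3-C\lambda z^2/n^2 .
$$
If $z\le n\lambda$, the last term is at most $C\lambda^3$ in size. If $z>n\lambda$, then $yz\ge z^2/n\ge1$, so $\psi(yz)/n\ge z^2/n^2$ and the last term is absorbed by the first. In both cases $\Theta\lambda^3\ge c\psi(yz)/n-C\lambda^3$.

Now $yz\ge wt=C_1\lambda b_n$, so (4.9) gives $\psi(yz)\ge C_1n\lambda^3$. Hence $\Theta\ge cC_1-C$, where $c$ and $C$ do not depend on $C_1$. This exceeds $B$ if $C_1$ is large. By (4.13), inequality (3.8) holds conditionally on the labels, and therefore unconditionally with a smaller constant.

For (3.9), note that $EV\le n\lambda E(Z^2;|Z|>\tau/2)=o(n\lambda\tau^{-2})=o(L)$. By (4.11) there is thus a constant $B'$ with $P(|\Theta_1|\le B')\to1$. If the noise components are independent, then the $\Theta_j$ are independent given the labels. The conditional form of (3.8), with $B+B'$ in place of $B$, bounds $P(\max_j\Theta_j\le B+B')$ by the right-hand side of (3.9). This proves (3.9).

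*Step 4: proof of (c).* Sufficiency is part (a). If (3.6) fails, then $npP(|Z|>Cb_n)$ is unbounded for every $C$. The sum in (3.9) is at least $\varepsilon pP(|Z|>C_1b_n/\varepsilon)$. So, for every $B$,
$$
\limsup_nP\Big(\max_j\Theta_j-\min_j\Theta_j>B\Big)=1 .
$$
The difference $\max_j\Theta_j-\min_j\Theta_j$ does not depend on the choice of $R$. ∎

### 4.4. Proofs of Corollaries 1 and 2

If $L=\log n$ then $b_n=(n\log n)^{1/4}$ for large $n$. In Corollary 1(a), Markov's inequality gives $nP(|Z|>b_n)=o(n^{1-B_2/4})$. Hence (3.5) and (3.6) hold for the dimension $\lceil n^{B_1}\rceil$, with $C_0=1$. The bound (3.7) concerns a single feature and is uniform in its mean, so it applies to each of our $p=O(n^{B_1})$ features. Summing it, with $K$ large, proves (a).

Part (b) follows from (3.8) and (3.9), since $b_n\lambda/w_j\le n^{1/4}(\log n)^{3/4}$.

In Corollary 2 we have $\log(np)\asymp L$, so (3.6) is equivalent to $L=O(b_n^\gamma)$. This always holds if $\gamma\ge1$. If $\gamma<1$ then $L^\gamma=o(L)$, and the condition becomes $L=O\{(nL)^{\gamma/4}\}$, that is, $L=O(n^{\gamma/(4-\gamma)})$. ∎

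### 4.5. Proof of Theorem 3

By (4.2) and (4.3), $F(\beta)$ exceeds
$$
\hat v\big(d^*\beta-U^-\beta_+-U^+\beta_--\tfrac12\sigma^2\beta^2\big)
$$
by an amount between $0$ and $CN/n$. Maximising separately over $\beta\ge0$ and $\beta\le0$, we obtain
$$
0\le\max F-\frac{\hat v}{2\sigma^2}\{\max(d^*-U^-,-d^*-U^+,0)\}^2\le CN/n. \tag{4.14}
$$
Lemma 2 gives $\max_jN_j=o_p(L)$, and Theorem 1 gives $\max_j|R-\hat\ell_j-\max F_j|=o_p(\lambda^2)$. This proves (3.10).

Put
$$
\xi_j=(n\hat v)^{1/2}d_j^*/\sigma. \tag{4.15}
$$
By (3.10), $n(R-\hat\ell_j)\le\xi_j^2/2+o_p(L)$ uniformly in $j$. Let $\mu_j=0$, and condition on labels with $|\hat\pi-\pi|\le\lambda$. Since $\sum_i(I_i-\hat\pi)=0$ and $\sum_i(I_i-\hat\pi)^2=n\hat v$, the variable $\xi_j$ has mean zero and variance at most 1. It is a sum of independent terms bounded by $C\tau n^{-1/2}=o(L^{-1/2})$. For fixed $\varepsilon>0$, Bernstein's inequality gives
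$$
P(\xi_j^2/2>\log p+\varepsilon L)\le2\exp[-\{1-o(1)\}(\log p+\varepsilon L)]=o(1/p).
$$
Summing over $j$ proves (3.11). ∎

### 4.6. Proof of Theorem 4

We use the following consequence of the theorem of Feller [6]. Let $Y_n$ be a sum of independent centred variables, each bounded in absolute value by $\varepsilon_n$, with $\operatorname{var}Y_n=1$. If $t_n\ge1$ and $\varepsilon_nt_n^3\to0$, then
$$
P(Y_n>t_n)\sim\Phi(-t_n). \tag{4.16}
$$

It suffices to consider two independent features, with $\mu_1=\mu$ and $\mu_2=0$. Take $L=\log n$, and put
$$
\zeta=(nv)^{1/2}\mu/\sigma,\qquad H=nP(|Z|>nv\mu)=n^{1-r/2+o(1)},\qquad\gamma=vc_0^2/(32\sigma^2).
$$
Choose $\delta>0$ with $2r\delta<r/2-1$ and $r\delta<\gamma$, and let $\tau=n^{1/2-\delta}$. Then $\rho=nP(|Z|>\tau/2)=n^{1-r/2+r\delta+o(1)}$ satisfies
$$
\rho^2=o(H),\qquad\rho n^{-\gamma}=o(H). \tag{4.17}
$$
Call a quantity *small* if it is $O(n^{-c})$ for some $c>0$. Condition (3.1) holds, $\rho$ is small, and $\eta$ is small because $E|Z|^q<\infty$ for some $q>2$.

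Put $M_j=n\max F_j$. By Theorem 1, $|n(R-\hat\ell_j)-M_j|$ is small for $j=1,2$, outside an event of probability $o(H)$. If $A$ is large, then also $|\hat\pi-\pi|\le A\lambda$ outside an event of probability $o(H)$. We condition on such labels; all estimates below are uniform in them. It is enough to prove that, for any small sequence $e_n>0$ and either sign,
$$
P(M_2>M_1\pm e_n)=\{1+o(1)\}\{2\Phi(-\zeta/\sqrt2)+QH\}. \tag{4.18}
$$

The event $N_1+N_2\ge2$ has probability $O(\rho^2)=o(H)$. On its complement, condition further on the sets $\mathcal O_1,\mathcal O_2$ and on the value of the large observation, if there is one. The other observations remain independent. By (4.8), their conditional means are $\mu_jI_i+O\{(\rho/n)^{1/2}\}$, and their conditional variances differ from $\sigma^2$ by a small amount.

It follows that $\xi_1$ and $\xi_2$, defined at (4.15), are conditionally independent sums of independent terms bounded by $Cn^{-\delta}$. Up to small errors their means are $\zeta$ and $0$, and their variances are 1. Since $\zeta\asymp(\log n)^{1/2}$, (4.16) applies to $\xi_1$, $\xi_2$ and $\xi_1\pm\xi_2$ at all levels of order $\zeta$. Small changes of level do not affect the asymptotics. We distinguish three cases.

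*Case 1: $N_1=N_2=0$.* This case has probability $1-o(1)$, and in it $M_j=\xi_j^2/2$. Put $e_n'=(2e_n)^{1/2}$. The event in (4.18) is contained in
$$
\{\xi_1-\xi_2<e_n'\}\cup\{\xi_1+\xi_2<e_n'\},
$$
and it contains the two disjoint events
$$
\{\xi_1-\xi_2<-e_n',\ \xi_1\ge0\},\qquad\{\xi_1+\xi_2<-e_n',\ \xi_1\ge0\}.
$$
By (4.16), each of the four inequalities for $\xi_1\pm\xi_2$ has probability asymptotic to $\Phi(-\zeta/\sqrt2)$. Also $P(\xi_1<0)\sim\Phi(-\zeta)$, which is of smaller order. So this case contributes $\{2+o(1)\}\Phi(-\zeta/\sqrt2)$.

*Case 2: $N_1+N_2=1$ and $\hat vU_1^-\le v\mu/4$.* Suppose that $\xi_1\ge3\zeta/4$ and $|\xi_2|\le\zeta/4$. By (4.14),
$$
M_1\ge\{1-o(1)\}\zeta^2/8,\qquad M_2\le\zeta^2/32+C,
$$
so the event in (4.18) does not occur. Its conditional probability is therefore at most $\{3+o(1)\}\Phi(-\zeta/4)=O(n^{-\gamma})$. By (4.17), this case contributes $O(\rho n^{-\gamma})=o(H)$.

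*Case 3: $N_1+N_2=1$ and $\hat vU_1^->v\mu/4$.* Now the large observation is some $X_{i1}$ with $(2I_i-1)X_{i1}<-nv\mu/4$. Put $s=nv\mu/|X_{i1}|\in(0,4)$. By (3.12), for $0<s_0\le4$, the probability of this case with $s<s_0$ is
$$
\begin{aligned}
&H\{(1-\pi)\,\omega\,s_0^r+o(1)\}&&\text{with }I_i=0,\\
&H\{\pi(1-\omega)s_0^r+o(1)\}&&\text{with }I_i=1.
\end{aligned} \tag{4.19}
$$

Let $(\hat\theta,\theta)=(\hat\pi,\pi)$ if $I_i=0$, and $(\hat\theta,\theta)=(1-\hat\pi,1-\pi)$ if $I_i=1$. Substituting $u=\beta|X_{i1}|$ in (4.3) gives
$$
M_1=\max_u\Big\{s\,\frac{\hat vd_1^*}{v\mu}\,u-\frac{n\hat v\sigma^2}{2X_{i1}^2}\,u^2-\log(1-\hat\theta+\hat\theta e^u)\Big\}.
$$
Here $\hat vd_1^*/(v\mu)\to1$ in conditional probability, and the coefficient of $u^2$ is $O(1/\log n)$. Moreover,
$$
\sup_u\{su-\log(1-\theta+\theta e^u)\}=\begin{cases}D(s,\theta),&0<s<1,\\ \infty,&s>1.\end{cases}
$$
Dropping the quadratic term bounds $M_1$ from above, and evaluating at a fixed $u$ bounds it from below. Hence, along any sequence of conditioning values with $s\to s_0$, the variable $M_1$ converges in probability to $D(s_0,\theta)$ if $0<s_0<1$, and to infinity if $s_0>1$.

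Meanwhile $M_2=\xi_2^2/2$ converges in law to $\chi_1^2/2$. The conditional probability of the event in (4.18) therefore converges to
$$
2\Phi\big[-\{2D(s_0,\theta)\}^{1/2}\big]
$$
if $0<s_0<1$, and to zero if $s_0>1$.

By (4.19), the two measures describing $s$, divided by $H$, converge weakly on $[0,4]$ to $(1-\pi)\omega\,rs^{r-1}ds$ and $\pi(1-\omega)\,rs^{r-1}ds$. These limits put no mass at $0$ or $1$, and the conditional probabilities are bounded. By the extended continuous mapping theorem, this case contributes $\{Q+o(1)\}H$.

Since $Q>0$, adding the three contributions proves (4.18). Multiplication by $p_1(p-p_1)$ gives (3.13). ∎

## References

[1] Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* **4** 384–414.

[2] Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

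[3] Croux, C., Flandre, C. and Haesbroeck, G. (2002). The breakdown behavior of the maximum likelihood estimator in the logistic regression model. *Statist. Probab. Lett.* **60** 377–386.

[4] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B* **70** 849–911.

[5] Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Ann. Statist.* **38** 3567–3604.

[6] Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* **54** 361–372.

[7] Hall, P., Jin, J. and Miller, H. (2014). Feature selection when there are many influential features. *Bernoulli* **20** 1647–1671. arXiv:0911.4076.

[8] Hjort, N.L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, available as arXiv:1107.3806.

[9] Kuchibhotla, A.K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

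[10] Nagaev, S.V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* **7** 745–789.

[11] Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Ann. Statist.* **40** 2877–2909.

[12] Zhu, Z. and Zhou, W. (2017). Taming heavy-tailed features by shrinkage. arXiv:1710.09020.
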